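# The Exact Limit of Channel and Gradient-Importance Aware Device Scheduling for Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In over-the-air federated learning (FL), a server selects a few devices per round and receives a noisy superposition of their updates. Existing schedulers weigh channel quality against gradient importance by minimizing upper bounds on the training error, which leaves open how well any scheduler can do. We determine this limit, including its leading constant, for smooth $\mu$-strongly convex losses in high dimension. Suppose that at most $k$ of $N$ devices transmit per round and that devices keep no private state. For every fading law, the minimax squared error after $T$ rounds is $(1+o(1))V^*/(\mu^2T)$, where $V^*$ is the value of an explicit one-round scheduling problem. The converse covers nonlinear codes, biased aggregation, and schedulers that inspect all gradients. The limit is attained by uncoded transmission and a top-$k$ rule based on channel gains and centered gradient norms. For large static or Rayleigh networks, we obtain $V^*$ in closed form. When $1\ll T\ll N$, the same formula is the exact limit for devices with unlimited memory and local computation.

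## I. Introduction

Federated learning trains a shared model on data that remain at edge devices [2]. Its main cost is the repeated upload of high-dimensional updates. Over-the-air computation (AirComp) reduces this cost by letting the wireless channel add the updates [3], [4]. The scheduled devices then share one receiver gain, so a weak link can amplify the noise for all of them. Excluding that link may discard an important gradient.

Many designs address this conflict. Ren *et al.* [5] combined channel and importance information for digital uplinks, and Chen *et al.* [6] optimized norm-based sampling over ideal links. Threshold power control is optimal among scalar linear AirComp transceivers [7], [8]. More recently, Wen *et al.* [9] optimized selection and power for non-coherent aggregation, and Xiang *et al.* [10] obtained unbiased convergence under general fading.

Our starting point is the PO-FL framework of Sun *et al.* [1]. It samples devices using their channels and gradient norms, with the aim of minimizing a weighted sum of communication distortion and update variance. The problem is solved there for one scheduled device and extended heuristically to several. The relative weight is tuned by simulation, and the roles of the cohort size and of local training are left open. Since the objective comes from an upper bound, even its exact solution would not exclude a better importance measure, a better code, or a better use of local computation.

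The available converses concern other settings. Uncoded transmission is exactly optimal for certain symmetric or matched Gaussian networks [3], [11], [12]. Lee *et al.* [13] characterized over-the-air estimation up to a logarithmic factor. Jha *et al.* [14] and Jha [15] gave order-wise limits for over-the-air optimization. These characterizations do not treat data-dependent scheduling. To our knowledge, no exact learning limit is known for that problem.

Our contributions are as follows.

- We find the exact asymptotic minimax error for any number of devices, scheduling budget, and joint fading law (Theorem 1). A suitable form of the distortion-plus-variance objective turns out to be a lower bound for all codes.
- We solve the resulting multi-device scheduling problem (Theorem 2). The optimal policy assigns a price to each importance level and selects the $k$ highest scores.
- We give a closed-form limit and a simple optimal scheduler for large networks (Theorem 3). In the cross-device regime, no amount of local training or device memory improves on it.

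Section II gives the model. Section III presents the learning framework and its optimality, and Section IV solves the scheduling problem. Section V discusses consequences, and Section VI concludes. Proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $x_+=\max\{x,0\}$, and $\operatorname{Var}(\boldsymbol x)=\mathbb E\|\boldsymbol x-\mathbb E\boldsymbol x\|^2$.

## II. System Model

### A. Federated Learning

A server and $N$ devices minimize $f=\sum_i\rho_if_i$ over $\mathbb R^D$, where $\rho_i>0$ and $\sum_i\rho_i=1$. Fix constants $0<\mu\le L$, $R>0$, and $0<\underline r\le\bar r$. Let $\mathcal W$ be the ball of radius $R$ about the origin.

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and $L$-smooth. The minimizer $\boldsymbol w^*$ of $f$ lies in $\mathcal W$, and $\|\nabla f_i(\boldsymbol w^*)\|\le\zeta_i$ for given $\zeta_i\in[\underline r,\bar r]$.

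We study two settings. In the *cross-device setting*, device $i$ knows $f_i$ completely. In the *streaming setting*, which follows [1], it obtains one fresh stochastic gradient $\boldsymbol g_i$ per round at a point $\boldsymbol w$ chosen by the server.

**Assumption 2 (streaming setting).** Given the query points, gradients are drawn independently, and the law of $\boldsymbol g_i$ depends only on $i$ and $\boldsymbol w$. It has mean $\nabla f_i(\boldsymbol w)$, and $\|\boldsymbol g_i-\nabla f_i(\boldsymbol w)\|$ is stochastically dominated by a law $\nu_i$ on $[\underline r,\bar r]$.

The laws $\nu=(\nu_i)$ describe how importance varies across devices and rounds.

### B. Over-the-Air Federated Learning

Device $i$ has channel coefficient $h_i^t$ and energy budget $E_0$ in round $t$. The complex noise power is $\sigma_z^2$. After phase compensation and scaling, the server receives

$$
\boldsymbol y^t=\sum_{i\in\mathcal S^t}\sqrt{s_i^t}\,\boldsymbol x_i^t+\boldsymbol z^t\in\mathbb R^n,\qquad |\mathcal S^t|\le k,\quad\|\boldsymbol x_i^t\|\le1, \tag{1}
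$$

where $s_i^t=2E_0|h_i^t|^2/(D\sigma_z^2)$ and $\boldsymbol z^t\sim\mathcal N(\boldsymbol 0,\mathbf I_n/D)$. We take $n=D$, that is, one real channel dimension per model coordinate. Corollary 3 treats larger $n$.

The signal-to-noise ratio (SNR) vectors $\boldsymbol s^t$ are i.i.d. over rounds and independent of the data. Their law is known and may have any dependence across devices. We assume that $\beta_i\triangleq\mathbb E[s_i/(1+s_i)]>0$ and put $\beta=\min_i\beta_i$.

The downlink is free. Thus everyone knows the *public history*: a shared random seed and all channel states, control messages, and channel outputs so far. In each round, control messages are exchanged first, and $\mathcal S^t$ is then chosen from the public history.

1. **Streaming protocols.** The control message is any $B$-bit function of the public history and *all $N$ current gradients*. The signal $\boldsymbol x_i^t$ is any function of the public history and $\boldsymbol g_i^t$. Devices keep no private state.
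2. **Cross-device protocols.** Each device sends $B$ control bits per round. These bits and $\boldsymbol x_i^t$ are any functions of the public history and $f_i$. This permits unlimited memory and local training.

All rules are measurable and defined on all inputs. After $T$ rounds the server outputs $\hat{\boldsymbol w}$, which may be taken in $\mathcal W$. We write $\mathcal E_{\rm st}$ and $\mathcal E_{\rm cd}$ for the minimax value of $\mathbb E\|\hat{\boldsymbol w}-\boldsymbol w^*\|^2$ in the two settings.

## III. The Price-Based Framework

### A. Framework Description

Suppose device $i$ holds a vector $r_i\boldsymbol u_i$ with $\|\boldsymbol u_i\|\le1$ and reports its *importance* $r_i$. Define

$$
\mathcal A(\boldsymbol s)=\{(\boldsymbol a,c):\ c\ge0,\ 0\le a_i\le c\sqrt{s_i},\ |\operatorname{supp}\boldsymbol a|\le k\}.
$$

Given $(\boldsymbol a,c)\in\mathcal A(\boldsymbol s)$, each device with $a_i>0$ sends $a_i\boldsymbol u_i/(c\sqrt{s_i})$. The server obtains

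$$
c\boldsymbol y=\sum_ia_i\boldsymbol u_i+c\boldsymbol z. \tag{2}
$$

A *policy* is a randomized map from $(\boldsymbol r,\boldsymbol s)$ to $\mathcal A(\boldsymbol s)$. Let the $r_i\sim\nu_i$ be independent of each other and of $\boldsymbol s$, and consider

$$
\text{(P1)}:\quad V^*(\nu)=\inf_{\text{policies}}\mathbb E\big[\|\boldsymbol a\|^2+c^2\big]\quad\text{s.t.}\quad\mathbb E[a_i\mid r_i]=\rho_ir_i,\ \ \forall i.
$$

The two terms correspond to the update variance and communication distortion in [1], with no tuning weight. Unbiasedness is required only on average over the channels and the other devices' reports. Section IV solves (P1).

Training proceeds in $M=\lfloor T/\ell\rfloor$ epochs of $\ell=\lceil T^{1/3}\rceil$ rounds. Starting from $\boldsymbol w^0=\boldsymbol 0$, epoch $e$ forms an estimate $\hat{\boldsymbol g}^e$ of $\nabla f(\boldsymbol w^{e-1})$ and sets

$$
\boldsymbol w^e=\operatorname{Proj}_{\mathcal W}\Big(\boldsymbol w^{e-1}-\frac{\hat{\boldsymbol g}^e}{\mu e+L}\Big). \tag{3}
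$$

A vanishing fraction of each epoch is spent on *probes*. Let $\boldsymbol v$ be a function of $\boldsymbol g_i$ with $\|\boldsymbol v\|\le G_0$. To probe it, device $i$ alone sends $\boldsymbol v/G_0$ for $m=\lceil\ell^{2/3}\rceil$ rounds, using a fresh gradient each time. The server averages $G_0\sqrt{s_i}\,\boldsymbol y/((1+s_i)\beta_i)$. This estimates $\mathbb E\boldsymbol v$ without bias and with variance at most $G_0^2/(\beta m)$.

Put $G=2\bar r+2LR$, which bounds $\|\boldsymbol g_i\|$ on $\mathcal W$. Importance is reported on the $K$-point grid $\{2G/K,4G/K,\dots,2G\}$.

**Algorithm 1: One epoch in the streaming setting**

1. *Centering.* Probe each $\boldsymbol g_i$ and project the result onto the ball of radius $G$, obtaining a public offset $\boldsymbol o_i$. From now on, $r_i$ is the smallest grid point that is at least $\|\boldsymbol g_i-\boldsymbol o_i\|$, and $\boldsymbol u_i=(\boldsymbol g_i-\boldsymbol o_i)/r_i$.
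2. *Calibration.* Collect reports for $m$ rounds. Set $\hat\nu_i(r)=(1+\text{count of }r)/(m+K)$. For every $i$ and grid point $r$, probe $\boldsymbol u_i\mathbb 1\{r_i=r\}$, divide by $\hat\nu_i(r)$, and project onto the unit ball. Call the result $\hat{\boldsymbol u}_i(r)$.
3. *Debiasing.* For every $i,r$, probe $(\boldsymbol u_i-\hat{\boldsymbol u}_i(r))\mathbb 1\{r_i=r\}$. Call the result $\hat{\boldsymbol d}_i(r)$.
4. *Aggregation.* In the remaining rounds, use (2) with the optimal policy of Theorem 2 for $\hat\nu$. Return the average $\hat{\boldsymbol g}$ of

$$
c\boldsymbol y+\sum_i\rho_i\boldsymbol o_i+\sum_i(\rho_ir_i-a_i)\hat{\boldsymbol u}_i(r_i)+\sum_{i,r}\big(\rho_ir-a_i^{[r]}\big)\hat{\boldsymbol d}_i(r). \tag{4}
$$

Here $a_i^{[r]}$ is the amplitude device $i$ would have received had it reported $r$, with everything else unchanged. The corrections in (4) adapt augmented inverse-probability weighting [16]. They remove the variance caused by correlated scheduling decisions.

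### B. Convergence Analysis

**Lemma 1.** For $\boldsymbol w\in\mathcal W$, $K\le\ell^{1/12}$, and $\ell\ge\ell_0$, Algorithm 1 satisfies

$$
\mathbb E\hat{\boldsymbol g}=\nabla f(\boldsymbol w),\qquad\operatorname{Var}(\hat{\boldsymbol g})\le\frac{V^*(\nu)+C/K}{\ell}.
$$

The constants $C$ and $\ell_0$ depend only on $N,\beta,G$.

*Proof.* See Appendix B. ∎

Our main result shows that this variance gives the best possible learning error.

**Theorem 1.** Fix $N$, $k$, the weights, the fading law, and the parameters of Assumptions 1 and 2. As $T,D,B\to\infty$ with $B/D\to0$,

$$
\mathcal E_{\rm st}=(1+o(1))\,\frac{V^*(\nu)}{\mu^2T}. \tag{5}
$$

Algorithm 1 with update (3) attains this error without knowing $\nu$.

*Proof.* See Appendix C. ∎

No relation between $T$ and $D$ is needed. The lower bound holds even if all future channel states are known.

**Remark 1.** The converse allows a scheduler to inspect every gradient in full, whereas Algorithm 1 schedules from centered norms. Thus gradient directions, inner products, and short sketches cannot improve the minimax constant. The reason is geometric. With overwhelming probability, the correlations between any decoder's output and the devices' Gaussian inputs are dominated by those of some analog transmission (2). Lemma 4 makes this precise.

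The same quantity governs convex learning.

**Corollary 1.** Replace strong convexity by convexity in Assumption 1. In the limit of Theorem 1, the minimax value of $\mathbb Ef(\hat{\boldsymbol w})-f(\boldsymbol w^*)$ lies between $\frac{1-o(1)}{4\pi}R\sqrt{V^*/T}$ and $(1+o(1))R\sqrt{V^*/T}$.

*Proof.* See Appendix E. ∎

## IV. Optimal Channel and Gradient-Importance Aware Scheduling

For a price vector $\boldsymbol\lambda$ and a set $\mathcal S$ of at most $k$ devices, let

$$
\phi_{\mathcal S}(\boldsymbol\lambda,\boldsymbol s)=\max_{\substack{(\boldsymbol a,c)\in\mathcal A(\boldsymbol s)\\ \operatorname{supp}\boldsymbol a\subseteq\mathcal S}}\big\{2\langle\boldsymbol\lambda,\boldsymbol a\rangle-\|\boldsymbol a\|^2-c^2\big\},\qquad\phi=\max_{|\mathcal S|\le k}\phi_{\mathcal S}. \tag{6}
$$

For price functions $\lambda_i(\cdot)$, write $\boldsymbol\lambda(\boldsymbol r)=(\lambda_i(r_i))_i$ and

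$$
\Gamma=\sum_i\rho_i\mathbb E[r_i\lambda_i(r_i)],\qquad\Phi=\mathbb E\,\phi(\boldsymbol\lambda(\boldsymbol r),\boldsymbol s).
$$

**Theorem 2.** Suppose each $\nu_i$ has finite support in $(0,r_0]$. Then $V^*(\nu)$ is the maximum of the concave function $2\Gamma-\Phi$ of the prices. There are maximizing prices with the following properties.

1. They lie in $[0,\Lambda]$, where $\Lambda$ depends only on $N,\beta,r_0$.
2. They satisfy $\Gamma=\Phi=V^*(\nu)$.
3. Choosing a maximizer of (6) at $\boldsymbol\lambda(\boldsymbol r)$, with suitable random tie-breaking, solves (P1).

*Proof.* See Appendix A. ∎

### A. Single-Device Scheduling

For $k=1$, the rule selects a device that maximizes $\lambda_i(r_i)^2s_i/(1+s_i)$. If channels and importance are deterministic, the optimal prices are proportional to $\sqrt{1+1/s_i}$. All devices then tie, and device $i$ is selected with probability proportional to $\rho_ir_i\sqrt{1+1/s_i}$.

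This is the single-device formula of [1] with equal weights on its two terms and with each gradient normalized by its own norm. Theorem 1 supplies the converse for that formula.

### B. Multi-Device Scheduling

For a fixed receiver gain $c$, the best amplitude and the resulting score of device $i$ are

$$
a_i=\min\{\lambda_i,c\sqrt{s_i}\},\qquad H_i(c)=\lambda_i^2-(\lambda_i-c\sqrt{s_i})_+^2.
$$

The server takes the $k$ highest scores and chooses $c$ to maximize their sum minus $c^2$. The amplitudes have the threshold form of [7], [8], with prices in place of aggregation weights.

Each score has two quadratic pieces. Hence the ranking and the active pieces are fixed on $O(N^2)$ intervals of $c$, and on each interval the objective is a concave quadratic. Given the prices, the maximization therefore takes polynomial time.

### C. Large Networks

Fix $k$ and $\kappa\ge1$, and let $N\to\infty$. Put $\tau=\ln(N/k)$. We consider two channel models, with the following parameters.

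| Channel | Effective SNR $\sigma_i$ | $\chi$ | $p$ | $\Upsilon$ |
|---|---|---|---|---|
| Static | $s_i$ | $1$ | $1$ | $1$ |
| Independent Rayleigh | $\tau\,\mathbb Es_i$ | $\tau/(\tau-\ln\tau)$ | $k\tau/N$ | $1+1/\tau$ |

In both cases $\Pr(s_i\ge\sigma_i/\chi)=p$, $Np\to\infty$, and $\chi,\Upsilon\to1$. Assume $\rho_i\le\kappa/N$ and $\sigma_i\ge1/\kappa$, and define

$$
q_i=\sqrt{\frac1k+\frac1{k^2\sigma_i}}. \tag{7}
$$

Sort the devices by $\sigma_i$ and cut the list into $J$ consecutive groups $\mathcal G_j$ whose sizes differ by at most one. Here $J\to\infty$ and $J=o(Np)$. Given the reports, put $\varepsilon=\max_i\rho_ir_i/p$ and

$$
A_j=\sum_{i\in\mathcal G_j}\rho_ir_i,\qquad\bar q_j=\max_{i\in\mathcal G_j}q_i,\qquad W_j=\sqrt\chi\,\bar q_j(A_j+3k\varepsilon),\qquad W=\sum_jW_j.
$$

Group $j$ receives a fraction $W_j/W$ of the rounds. Within a group we use a variant of one-per-bin sampling [17].

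**Algorithm 2: Serving group $j$**

1. Keep the devices of $\mathcal G_j$ with $s_i\ge\sigma_i/\chi$, and give each the mass $\rho_ir_i/p$.
2. Place them one at a time in the lightest of $k$ bins.
3. Independently draw one device from each nonempty bin, with probability proportional to mass. Its amplitude $a_i$ is the mass of its bin.
4. Transmit by (2) with the smallest feasible $c$.

**Theorem 3.** Under these conditions, the following hold.

(a) *Streaming setting.* With $Q=\sum_i\rho_i\,\mathbb E[r_i]\,q_i$,

$$
Q^2/\Upsilon\le V^*(\nu)\le Q^2+o(1).
$$

(b) *Cross-device setting.* Let $Q=\sum_i\rho_i\zeta_iq_i$, and let $T=T_N$ satisfy $T\to\infty$ and $T/N\to0$. Then

$$
\mathcal E_{\rm cd}=\frac{1+o(1)}{\mu^2T}\left(\sum_{i=1}^N\rho_i\zeta_i\sqrt{\frac1k+\frac1{k^2\sigma_i}}\right)^2. \tag{8}
$$

Precisely, for each $N$ let $D,B\to\infty$ with $B/D\to0$. The lower and upper limits of $\mu^2T\mathcal E_{\rm cd}$ are both $Q^2+o(1)$ as $N\to\infty$. The error is attained by (3) and Algorithm 2, using raw gradient norms and no probes.

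*Proof.* See Appendix D. ∎

**Remark 2.** As in [1], a weaker average channel increases a device's share of the schedule. The multi-device rule has two further features. The SNR in the single-device formula is multiplied by $k$, and devices with similar effective SNRs transmit together.

## V. Design Implications

*1) Effect of gradient importance.* The converse also measures what is lost by ignoring the reports.

**Corollary 2.** For the channels of Section IV-C, suppose a streaming protocol chooses $\mathcal S^t$ before the current gradients are drawn. In the limit of Theorem 1, its worst-case error is at least

$$
\frac{1-o(1)}{\Upsilon\mu^2T}\Big(\sum_i\rho_i\sqrt{\mathbb E r_i^2}\;q_i\Big)^2.
$$

*Proof.* See Appendix E. ∎

In a large network with a common importance law, norm reports therefore save a factor of at least $\mathbb Er^2/(\mathbb Er)^2$ in rounds.

*2) Effect of fading.* A policy that is unbiased for every channel realization has $\mathbb E[c^2\mid\boldsymbol s]\ge(\rho_i\mathbb Er_i)^2/s_i$. Its cost is infinite under Rayleigh fading. The optimal policy benefits from the same fading through multiuser diversity [18], which multiplies the effective SNR by $\ln(N/k)$.

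*3) Effect of the number of scheduled devices.* The value $V^*$ is nonincreasing in the budget $k$. By (7), the large-network error falls roughly as $1/k^2$ while $k\sigma_i\ll1$, and as $1/k$ once $k\sigma_i\gg1$.

*4) Effect of local training.* The converse in (8) allows unlimited local computation, while the matching protocol computes one gradient per device per epoch. Local steps thus cannot improve the leading minimax term in that regime.

*5) Effect of bandwidth.* Extra bandwidth at the same energy has limited value. This includes the $D$ complex symbols per round used in [1].

**Corollary 3.** For every $n\ge D$, the lower bounds in (5) and (8) hold after division by $1.3$.

*Proof.* See Appendix E. ∎

## VI. Conclusions and Future Works

We determined the leading minimax error of scheduled over-the-air FL and gave uncoded protocols that attain it. The optimal scheduler uses channel gains and one importance scalar per device.

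The results are asymptotic and assume perfect channel knowledge. Theorem 1 excludes private device memory, such as error feedback, and Theorem 3(b) allows it only for $T\ll N$. Exact limits for such devices over longer horizons, and for non-convex losses, are not established here.

## Appendix A: Proof of Theorem 2

The set $\mathcal A(\boldsymbol s)$ is a closed cone. Optimizing over the scale shows that every feasible pair supported on $\mathcal S$ satisfies

$$
\langle\boldsymbol\lambda,\boldsymbol a\rangle\le\sqrt{\phi_{\mathcal S}(\boldsymbol\lambda,\boldsymbol s)\,(\|\boldsymbol a\|^2+c^2)}, \tag{9}
$$

and that every maximizer for $\phi$ satisfies

$$
\|\boldsymbol a\|^2+c^2=\langle\boldsymbol\lambda,\boldsymbol a\rangle=\phi(\boldsymbol\lambda,\boldsymbol s)\le\|\boldsymbol\lambda\|^2. \tag{10}
$$

A feasible policy has $\mathbb E\langle\boldsymbol\lambda(\boldsymbol r),\boldsymbol a\rangle=\Gamma$. Hence, for any bounded importance laws and bounded prices,

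$$
V^*\ge2\Gamma-\Phi. \tag{11}
$$

Now suppose the supports are finite. Replacing prices by their positive parts leaves $\Phi$ unchanged and does not decrease $\Gamma$. For nonnegative prices, scheduling device $i$ alone gives $\phi\ge\lambda_i^2s_i/(1+s_i)$. Thus $\Phi\ge\beta\max_i\mathbb E\lambda_i^2$, and $2\Gamma-\Phi$ has a nonnegative global maximizer.

The function $\phi(\cdot,\boldsymbol s)$ is a maximum of affine functions. By (10), the maximum can locally be restricted to a compact set. Its subdifferential is therefore twice the convex hull of the maximizing vectors $\boldsymbol a$.

For a finite convex integrand with finite expectation, every subgradient of the expectation is the expectation of a measurable selection of subgradients [19]. First-order optimality thus gives a selection from these convex hulls whose $i$th coordinate has mean $\rho_ir_i$ given $r_i$. By Carathéodory's theorem and measurable selection, it is the mean of a randomized choice among maximizers. This policy is feasible, and (10) shows that its cost is $\Gamma=\Phi$. It attains (11).

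It remains to bound the prices. From

$$
\beta\max_i\mathbb E\lambda_i^2\le\Phi=\Gamma\le r_0\max_i(\mathbb E\lambda_i^2)^{1/2}
$$

we get $\mathbb E\lambda_i^2\le r_0^2/\beta^2$. At a maximizer, $\phi\le2\lambda_ia_i+\sum_{j\ne i}\lambda_j^2$. Conditioning on $r_i=r$ gives

$$
\beta\lambda_i(r)^2\le2r_0\lambda_i(r)+Nr_0^2/\beta^2,
$$

which yields the required $\Lambda$. ∎

We also need stability in the importance laws.

**Lemma 2.** Let $\nu,\nu'$ be bounded laws on $(0,\infty)$ and let $\eta>0$. If each $\nu_i'$ is stochastically dominated by $\nu_i$ shifted up by $\eta$, then $\sqrt{V^*(\nu')}\le\sqrt{V^*(\nu)}+\eta/\sqrt\beta$.

*Proof.* Select device $i$ alone with probability $\rho_i$, and use $a_i=\eta s_i/((1+s_i)\beta_i)$ with the smallest feasible $c$. This policy has mean amplitudes $\rho_i\eta$ and cost $V_2\le\eta^2/\beta$.

Take a feasible policy for $\nu$ with cost $V_1$. Use the two policies with probabilities proportional to $\sqrt{V_1}$ and $\sqrt{V_2}$, dividing each output by its probability. The mixture has $\mathbb E[a_i\mid r_i]=\rho_i(r_i+\eta)$ and cost $(\sqrt{V_1}+\sqrt{V_2})^2$.

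Given $r_i'\sim\nu_i'$, simulate $r_i\sim\nu_i$ with $r_i'\le r_i+\eta$, independently across devices. Run the mixture and multiply $a_i$ by $r_i'/(r_i+\eta)$. The result is feasible for $\nu'$ and costs no more. ∎

## Appendix B: Proof of Lemma 1

Constants $C$ depend only on $N,\beta,G$. Given the offsets, let $\nu_i'$ be the true law of the reported level. Define

$$
\bar{\boldsymbol u}_i(r)=\mathbb E[\boldsymbol u_i\mid r_i=r],\qquad\boldsymbol d_i(r)=\nu_i'(r)\big(\bar{\boldsymbol u}_i(r)-\hat{\boldsymbol u}_i(r)\big),\qquad\omega=\sum_i\|\hat\nu_i-\nu_i'\|_1,
$$

with $\bar{\boldsymbol u}_i(r)=\boldsymbol 0$ if $\nu_i'(r)=0$.

*Probe errors.* Since $K^2\le m$, binomial variances give $\mathbb E|\hat\nu_i(r)-\nu_i'(r)|^2\le C/m$ and $\mathbb E\omega^2\le CK/m$. Projection is nonexpansive, so $\|\boldsymbol d_i(r)\|$ is at most the corresponding Step 2 probe error plus $3|\hat\nu_i(r)-\nu_i'(r)|$. Given Steps 1–2, the $\hat{\boldsymbol d}_i(r)$ are independent unbiased estimates of the $\boldsymbol d_i(r)$ with variance at most $C/m$. Therefore

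$$
\mathbb E\|\boldsymbol d_i(r)\|^2+\mathbb E\|\hat{\boldsymbol d}_i(r)\|^2\le C/m. \tag{12}
$$

*Calibration errors.* Condition on Steps 1–3. By Theorem 2 and (10), the prices, amplitudes, and gain are bounded by $C$. Let $\bar a_i(r)=\mathbb Ea_i^{[r]}$. Under $\hat\nu$ this mean would equal $\rho_ir$, so

$$
|\bar a_i(r)-\rho_ir|\le C\omega. \tag{13}
$$

Changing $\hat\nu$ to $\nu'$ changes $\Gamma$ and $\Phi$ by at most $C\omega$. They are equal under $\hat\nu$. Thus (10) and (11) give

$$
\mathbb E[\|\boldsymbol a\|^2+c^2]=\Phi_{\nu'}\le2\Gamma_{\nu'}-\Phi_{\nu'}+C\omega\le V^*(\nu')+C\omega. \tag{14}
$$

*Mean.* Write (4) as $\boldsymbol P+\boldsymbol E$, where

$$
\begin{aligned}
\boldsymbol P&=\sum_ia_i\big(\boldsymbol u_i-\bar{\boldsymbol u}_i(r_i)\big)+c\boldsymbol z+\sum_i\rho_i\big(\boldsymbol o_i+r_i\bar{\boldsymbol u}_i(r_i)\big),\\
\boldsymbol E&=\sum_i(\rho_ir_i-a_i)\big(\hat{\boldsymbol u}_i(r_i)-\bar{\boldsymbol u}_i(r_i)\big)+\sum_{i,r}\big(\rho_ir-a_i^{[r]}\big)\hat{\boldsymbol d}_i(r).
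\end{aligned}
$$

Given Steps 1–3, $\boldsymbol P$ has mean $\nabla f(\boldsymbol w)$ and $\boldsymbol E$ has mean

$$
\boldsymbol b=\sum_{i,r}\big(\rho_ir-\bar a_i(r)\big)\big(\hat{\boldsymbol d}_i(r)-\boldsymbol d_i(r)\big).
$$

Averaging over Step 3 gives $\mathbb E\boldsymbol b=\boldsymbol 0$, which proves unbiasedness. Independence of the probes and (13) give $\mathbb E\|\boldsymbol b\|^2\le CK^2/m^2$.

*Variance.* Again condition on Steps 1–3. Given the reports, channels, and policy randomness, the vectors $\boldsymbol u_i-\bar{\boldsymbol u}_i(r_i)$ and $\boldsymbol z$ are independent and centered. The last sum in $\boldsymbol P$ has independent terms. Hence

$$
\operatorname{Var}(\boldsymbol P)\le\mathbb Ec^2+\sum_i\mathbb E\Big[a_i^2\big(1-\|\bar{\boldsymbol u}_i(r_i)\|^2\big)+\rho_i^2r_i^2\|\bar{\boldsymbol u}_i(r_i)\|^2\Big].
$$

Jensen's inequality and (13) give $\mathbb E[a_i^2\mid r_i]\ge\rho_i^2r_i^2-C\omega$. With (14), this yields $\operatorname{Var}(\boldsymbol P)\le V^*(\nu')+C\omega$.

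Lemma 2 applies with $\eta=2G/K+\max_i\|\boldsymbol o_i-\nabla f_i(\boldsymbol w)\|$. This quantity is bounded and has mean at most $C/K$. So the expected conditional variance of $\boldsymbol P$ is at most $V^*(\nu)+C/K$.

Next, $\nu_i'(r)\|\hat{\boldsymbol u}_i(r)-\bar{\boldsymbol u}_i(r)\|^2\le2\|\boldsymbol d_i(r)\|$. By (12),

$$
\mathbb E\|\boldsymbol E\|^2\le C(K/\sqrt m+K^2/m)\le C/K^2.
$$

By the triangle inequality in $L^2$, the expected conditional variance of (4) is at most $V^*(\nu)+C/K$. Step 4 has $\ell-O(NKm)$ conditionally independent rounds. Since $K\le\ell^{1/12}$,

$$
\operatorname{Var}(\hat{\boldsymbol g})\le\frac{V^*(\nu)+C/K}{\ell-O(NKm)}+\frac{CK^2}{m^2}\le\frac{V^*(\nu)+C'/K}{\ell}.\qquad∎
$$

## Appendix C: Proof of Theorem 1

### 1) Upper bound

For $0<\alpha\le1/L$, the map $\boldsymbol w\mapsto\boldsymbol w-\alpha\nabla f(\boldsymbol w)$ is $(1-\alpha\mu)$-Lipschitz. Suppose $\hat{\boldsymbol g}^e$ is conditionally unbiased with expected conditional variance $v_e$. Then (3) gives

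$$
(\mu e+L)^2\,\mathbb E\|\boldsymbol w^e-\boldsymbol w^*\|^2\le(\mu(e-1)+L)^2\,\mathbb E\|\boldsymbol w^{e-1}-\boldsymbol w^*\|^2+v_e.
$$

Summing,

$$
\mathbb E\|\boldsymbol w^e-\boldsymbol w^*\|^2\le\frac{L^2R^2+v_1+\dots+v_e}{\mu^2e^2}. \tag{15}
$$

Take $K=\min\{\lfloor\ell^{1/12}\rfloor,2^{\lfloor B/N\rfloor}\}$, so the reports fit in $B$ bits and $K\to\infty$. Since $M\ell\sim T$ and $M^2/T\to\infty$, Lemma 1 and (15) prove the upper bound.

### 2) Two bounds for arbitrary codes

Let $D\ge3$ and $b=n/D\ge1$. The first lemma is a single-user strong converse, proved by the usual change of measure.

**Lemma 3.** Let $\boldsymbol u$ be uniform on the unit sphere of $\mathbb R^D$. For $t\le T$, let $\boldsymbol y^t=\sqrt{s^t}\boldsymbol x^t+\boldsymbol z^t$. Here $s^t\ge0$ is fixed, and $\boldsymbol x^t$ is a function of $\boldsymbol u$ and earlier outputs with $\|\boldsymbol x^t\|\le1$. Put $\gamma=\prod_t(1+s^t/b)^b$. For any function $\boldsymbol v$ of the outputs and any $0<\epsilon<1$,

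$$
\Pr\big(\langle\boldsymbol v,\boldsymbol u\rangle^2>(1-1/\gamma+\epsilon)\|\boldsymbol v\|^2\big)\le\frac{5T}{\epsilon}\exp\Big(-\frac{D\epsilon^2}{64T^2}\Big).
$$

*Proof.* The event is empty unless $\gamma\epsilon<1$. Under a reference law, let the outputs be independent of each other and of $\boldsymbol u$, with laws $\mathcal N(\boldsymbol 0,(1+s^t/b)\mathbf I_n/D)$. The sum of two squared coordinates of $\boldsymbol u$ has law $\operatorname{Beta}(1,D/2-1)$. So the event has reference probability at most $(1/\gamma-\epsilon)^{D/2-1}$.

The log-likelihood ratio of the true law to the reference law is at most

$$
\frac D2\ln\gamma+\frac D2\sum_t\frac{s^t(1-\|\boldsymbol z^t\|^2/b)+2\sqrt{s^t}\langle\boldsymbol x^t,\boldsymbol z^t\rangle}{1+s^t/b}.
$$

By chi-square and Gaussian tail bounds, all the quantities $1-\|\boldsymbol z^t\|^2/b$ and $\langle\boldsymbol x^t,\boldsymbol z^t\rangle$ are at most $\epsilon/(4T)$, except with probability $2Te^{-D\epsilon^2/(64T^2)}$. Since $s^t+2\sqrt{s^t}\le2\gamma$, the likelihood ratio is then at most $\gamma^{D/2}e^{D\gamma\epsilon/4}$. This part of the event has probability at most

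$$
\gamma(1-\gamma\epsilon)^{D/2-1}e^{D\gamma\epsilon/4}\le\epsilon^{-1}e^{1-D\epsilon/4}.
$$

Adding the two bounds proves the lemma. ∎

**Lemma 4.** Let $n=D$ and $0<\epsilon<1/N$. Fix $\boldsymbol s$, a set $\mathcal S$ with $|\mathcal S|\le k$, and encoders $\boldsymbol x_i(\boldsymbol u_i)$ for (1), where the $\boldsymbol u_i$ are independent uniform unit vectors. Let $\boldsymbol v(\boldsymbol y)$ be a unit vector. With probability at least $1-7N^2\epsilon^{-1}e^{-D\epsilon^2/64}$, there is $(\boldsymbol a,c)\in\mathcal A(\boldsymbol s)$ supported on $\mathcal S$ such that

$$
\|\boldsymbol a\|^2+c^2\le1+5N\epsilon,\qquad|\langle\boldsymbol v,\boldsymbol u_i\rangle|\le a_i+\sqrt{5N\epsilon},\ \ \forall i.
$$

For $n>D$, the same holds with $s_i$ replaced by $e^{s_i}-1$ in $\mathcal A$.

*Proof.* Put $t_i=\langle\boldsymbol v,\boldsymbol u_i\rangle$ and $\boldsymbol v_i=\boldsymbol v-\sum_{j\ne i}t_j\boldsymbol u_j$. Let $\tilde s_i=s_i\mathbb 1\{i\in\mathcal S\}$, or $(e^{s_i}-1)\mathbb 1\{i\in\mathcal S\}$ if $n>D$.

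Given the other inputs, $\boldsymbol v_i$ is a decoder for a single-user channel from device $i$. Apply Lemma 3 with $T=1$, and use the same Beta bound for each pair of inputs. With the stated probability,

$$
\langle\boldsymbol v_i,\boldsymbol u_i\rangle^2\le\Big(\frac{\tilde s_i}{1+\tilde s_i}+\epsilon\Big)\|\boldsymbol v_i\|^2,\qquad|\langle\boldsymbol u_i,\boldsymbol u_j\rangle|\le\epsilon
$$

for all $i$ and all $j\ne i$. On this event the Gram matrix of the inputs is within $N\epsilon$ of the identity in operator norm. Hence $\|\boldsymbol t\|^2\le1+N\epsilon\le2$, and

$$
t_i^2\le\langle\boldsymbol v_i,\boldsymbol u_i\rangle^2+2N\epsilon,\qquad\|\boldsymbol v_i\|^2\le1-(1-N\epsilon)\sum_{j\ne i}t_j^2.
$$

With $\epsilon'=5N\epsilon$, these imply

$$
t_i^2\le\frac{\tilde s_i}{1+\tilde s_i}\big(1-\|\boldsymbol t\|^2+t_i^2\big)+\epsilon'.
$$

Equivalently, $t_i^2-\epsilon'\le\tilde s_i(1-\|\boldsymbol t\|^2+\epsilon')$. Take $a_i^2=(t_i^2-\epsilon')_+$ and $c^2=1-\|\boldsymbol t\|^2+\epsilon'$. ∎

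### 3) A least favorable family

Fix $0<\Delta<\underline r/2$, laws of levels $r_i\in(0,\bar r]$, and prices $0\le\lambda_i(\cdot)\le\Lambda$. Put $\eta=\Delta/\bar r$ and choose $0<\delta\le\eta/(2\Lambda)$.

Draw $\boldsymbol\theta$ from the density $\varpi\propto\prod_d\cos^2(\pi\sqrt D\,\theta_d/(2\delta))$ on $[-\delta/\sqrt D,\delta/\sqrt D]^D$. Then $\|\boldsymbol\theta\|\le\delta$ and $\mathbb E\|\nabla\ln\varpi\|^2=\pi^2D^2/\delta^2$. A *sample* of device $i$ consists of a fresh level $r_i$ and

$$
\boldsymbol X_i=\boldsymbol\xi_i+\lambda_i(r_i)\boldsymbol\theta,
$$

where $\boldsymbol\xi_i\sim\mathcal N(\boldsymbol 0,\mathbf I_D/D)$ is fresh and independent. Define

$$
\operatorname{cl}(\boldsymbol x)=\frac{\boldsymbol x}{\max\{1+\eta,\|\boldsymbol x\|\}},\qquad\boldsymbol\psi_i=\mathbb E[r_i\operatorname{cl}(\boldsymbol X_i)\mid\boldsymbol\theta],\qquad\boldsymbol\psi=\sum_i\rho_i\boldsymbol\psi_i.
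$$

The map $\operatorname{cl}$ is odd and 1-Lipschitz. Thus $\|\boldsymbol\psi_i\|\le\Delta/2$ and $\|\boldsymbol\psi\|\le\Gamma\delta\le\Delta/2$.

The next lemma is a van Trees inequality [20], a tool also used in [13].

**Lemma 5.** Let $\hat{\boldsymbol w}$ be a bounded function of finitely many samples and independent randomness, and let $\mathcal T$ be any record that determines it. Let $\boldsymbol\Xi$ be the sum of $\lambda_i(r_i)\boldsymbol\xi_i$ over all samples, and let $I=\mathbb E\|\mathbb E[\boldsymbol\Xi\mid\boldsymbol\theta,\mathcal T]\|^2$. Then

$$
\mathbb E\|\mu\hat{\boldsymbol w}-\boldsymbol\psi\|^2\ge\frac{p_D^2\,\Gamma^2}{(1+\eta)^2(I+\pi^2/\delta^2)}, \tag{16}
$$

where $p_D=\Pr(\|\boldsymbol\xi_1\|<1+\eta/2)\to1$ as $D\to\infty$.

*Proof.* The score of the samples with respect to $\boldsymbol\theta$ is $D\boldsymbol\Xi$. Since $\varpi$ vanishes on the boundary, integration by parts gives

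$$
\mathbb E\langle\mu\hat{\boldsymbol w}-\boldsymbol\psi,\ D\boldsymbol\Xi+\nabla\ln\varpi\rangle=\mathbb E\operatorname{div}\boldsymbol\psi.
$$

The Jacobian of $\operatorname{cl}$ is positive semidefinite and equals $\mathbf I_D/(1+\eta)$ inside the ball of radius $1+\eta$. So the right side is at least $Dp_D\Gamma/(1+\eta)$. Replace $\boldsymbol\Xi$ by its conditional expectation given $(\boldsymbol\theta,\mathcal T)$. This vector is orthogonal in $L^2$ to $\nabla\ln\varpi$, because $\mathbb E[\boldsymbol\Xi\mid\boldsymbol\theta]=\boldsymbol 0$. Cauchy–Schwarz gives (16). ∎

### 4) Lower bound

Take $\Delta\le\mu R$. Let $\nu_i^-$ be the law of $r_i=\Delta\lfloor\tilde r_i/\Delta\rfloor-\Delta$, where $\tilde r_i\sim\nu_i$. Give each device a fresh sample in every round, and set

$$
f_i(\boldsymbol w)=\tfrac\mu2\|\boldsymbol w\|^2-\langle\boldsymbol\psi_i,\boldsymbol w\rangle,\qquad\boldsymbol g_i=\mu\boldsymbol w-r_i\operatorname{cl}(\boldsymbol X_i).
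$$

Then $\boldsymbol w^*=\boldsymbol\psi/\mu\in\mathcal W$ and $\|\nabla f_i(\boldsymbol w^*)\|\le\Delta\le\zeta_i$. The gradient noise has norm at most $r_i+\Delta/2\le\tilde r_i$. Both assumptions hold for every $\boldsymbol\theta$.

Let $\mathcal F_t$ be generated by $\boldsymbol\theta$, the seed, all channel states, and the levels, messages, and outputs through round $t$. Let $\mathcal T$ be this record at time $T$. Write $\boldsymbol\Xi^t$ for the contribution of round $t$ to $\boldsymbol\Xi$, and $\boldsymbol M^t=\mathbb E[\boldsymbol\Xi^t\mid\mathcal F_t]$.

Devices keep no private state, so later rounds are independent of $\boldsymbol\Xi^t$ given $\mathcal F_t$. Also, the $\boldsymbol M^t$ are martingale differences. Therefore $I=\sum_t\mathbb E\|\boldsymbol M^t\|^2$. If $\boldsymbol v$ is the direction of $\boldsymbol M^t$, taken to be a fixed unit vector when $\boldsymbol M^t=\boldsymbol 0$, Jensen's inequality gives

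$$
\mathbb E\|\boldsymbol M^t\|^2\le\mathbb E\langle\boldsymbol v,\boldsymbol\Xi^t\rangle^2.
$$

Condition on $\mathcal F_{t-1}$, the current levels, and the norms $\|\boldsymbol\xi_i\|$. The directions $\boldsymbol u_i=\boldsymbol\xi_i/\|\boldsymbol\xi_i\|$ are independent and uniform. Each possible control message fixes a set, encoders, and a decoder $\boldsymbol v$. Apply Lemma 4 to each of these $2^B$ fixed codes, without conditioning on which message is sent. Its conclusion holds for all of them, and hence for the code actually used, except with probability

$$
P_0\le7N^2\epsilon^{-1}2^Be^{-D\epsilon^2/64}.
$$

Use (9) outside this exceptional event, the trivial bound $N\Lambda$ on it, and $\mathbb E(\|\boldsymbol\xi_i\|-1)^2\le2/D$. We obtain

$$
\sqrt{\mathbb E\|\boldsymbol M^t\|^2}\le\sqrt{(1+5N\epsilon)\,\mathbb E\phi_{\mathcal S^t}}+N\Lambda\big(\sqrt{5N\epsilon}+\sqrt{P_0}+\sqrt{2/D}\big).
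$$

Since $B/D\to0$ and $\epsilon$ is arbitrary,

$$
I\le\sum_t\mathbb E\,\phi_{\mathcal S^t}(\boldsymbol\lambda(\boldsymbol r^t),\boldsymbol s^t)+T\cdot o(1)\le T(\Phi+o(1)). \tag{17}
$$

The $o(1)$ term is uniform in $T$ and in the protocol.

Choose the optimal prices for $\nu^-$, so that $\Gamma=\Phi=V^*(\nu^-)$. The worst-case error is at least the Bayes error. Hence (16) and (17) give

$$
\liminf\mu^2T\mathcal E_{\rm st}\ge V^*(\nu^-)/(1+\eta)^2.
$$

By Lemma 2, $\sqrt{V^*(\nu^-)}\ge\sqrt{V^*(\nu)}-2\Delta/\sqrt\beta$. Let $\Delta\to0$. ∎

## Appendix D: Proof of Theorem 3

Throughout, $k^{-1/2}\le q_i\le q_{\max}\triangleq\sqrt{1+\kappa}$.

### 1) Analysis of Algorithm 2

Fix the reports and vectors $\boldsymbol u_i$ in the unit ball. When group $j$ is served, $\mathbb Ea_i=\rho_ir_i$ for $i\in\mathcal G_j$. Let $\tilde A$ be the total retained mass. Devices are retained independently, so

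$$
\mathbb E\tilde A^2\le A_j^2+A_j\varepsilon\le(A_j+\varepsilon)^2.
$$

Every bin has mass at most $\tilde A/k+\varepsilon$, and retained devices have $s_i\ge\sigma_i/\chi$. Thus

$$
\mathbb E[\|\boldsymbol a\|^2+c^2]\le\chi\bar q_j^2\,\mathbb E(\tilde A+k\varepsilon)^2\le\chi\bar q_j^2(A_j+2k\varepsilon)^2\le W_j^2-A_j\varepsilon. \tag{18}
$$

Given the channels, the bins are sampled independently. The conditional variance of $c\boldsymbol y$ is therefore at most the conditional mean of $\|\boldsymbol a\|^2+c^2$. Its conditional mean has variance at most $A_j\varepsilon$. Hence

$$
\mathbb E[c\boldsymbol y]=\sum_{i\in\mathcal G_j}\rho_ir_i\boldsymbol u_i,\qquad\operatorname{Var}(c\boldsymbol y)\le W_j^2. \tag{19}
$$

The groups are consecutive in sorted order, so the ranges of $q_i$ within the groups sum to at most $q_{\max}$. Uniformly over bounded reports,

$$
W\le\sqrt\chi\Big(\sum_i\rho_ir_iq_i+q_{\max}\lceil N/J\rceil\max_i\rho_ir_i+3kJ\varepsilon q_{\max}\Big)=\sum_i\rho_ir_iq_i+o(1). \tag{20}
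$$

### 2) Part (a)

Choose group $j$ with probability $W_j/W$ and multiply $(\boldsymbol a,c)$ by $W/W_j$. This policy is feasible for (P1). By (18), (20), and independence of the reports, its cost is at most $\mathbb EW^2\le Q^2+o(1)$.

For the converse, a feasible pair supported on $\mathcal S$ has $c^2\ge k^{-1}\sum_{i\in\mathcal S}a_i^2/s_i$, with $0/0=0$. Maximizing over each $a_i$ separately gives

$$
\phi_{\mathcal S}(\boldsymbol\lambda,\boldsymbol s)\le\sum_{i\in\mathcal S}\lambda_i^2\frac{ks_i}{1+ks_i}. \tag{21}
$$

By (7), $q_i^2\,ks_i/(1+ks_i)\le k^{-1}\max\{1,s_i/\sigma_i\}$. Therefore

$$
\mathbb E\max_{|\mathcal S|\le k}\sum_{i\in\mathcal S}q_i^2\frac{ks_i}{1+ks_i}\le1+\frac1k\sum_i\mathbb E\Big(\frac{s_i}{\sigma_i}-1\Big)_+=\Upsilon. \tag{22}
$$

In the Rayleigh case, each expectation in the last sum is $e^{-\tau}/\tau$. Taking $\lambda_i=Qq_i/\Upsilon$ in (11) gives $V^*\ge Q^2/\Upsilon$.

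### 3) Upper bound in part (b)

Choose $J$ so that also $J=o(\ell)$. In an epoch at $\boldsymbol w$, let $r_i$ be $\|\nabla f_i(\boldsymbol w)\|$ rounded up to a positive multiple of $1/N$. Put $\boldsymbol u_i=\nabla f_i(\boldsymbol w)/r_i$. The reports fit in $B$ bits for large $B$, and

$$
r_i\le\zeta_i+L\|\boldsymbol w-\boldsymbol w^*\|+1/N.
$$

Serve group $j$ in $\lceil(\ell-J)W_j/W\rceil$ rounds, average within each group, and add the averages. This takes at most $\ell$ rounds. By (19), the estimate is unbiased with variance at most $W^2/(\ell-J)$. By (20),

$$
W\le Q+o(1)+Lq_{\max}\|\boldsymbol w-\boldsymbol w^*\|.
$$

In particular, $W$ is bounded, so (15) gives $\mathbb E\|\boldsymbol w^e-\boldsymbol w^*\|^2=O(1/e)$. Substituting back yields $\ell v_e\le Q^2+o(1)+O(1/\sqrt e)$. A second application of (15) gives error at most $(Q^2+o(1))/(\mu^2T)$.

### 4) Lower bound in part (b)

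Use the family of Appendix C with $\Delta\le\mu R$, $r_i=\zeta_i-\Delta$, $\lambda_i=q_i$, and $\delta=\eta/(2q_{\max})$. Each device now receives a single sample for the whole run and holds

$$
f_i(\boldsymbol w)=\tfrac\mu2\|\boldsymbol w\|^2-r_i\langle\operatorname{cl}(\boldsymbol X_i),\boldsymbol w\rangle.
$$

The samples are independent given $\boldsymbol\theta$, so

$$
\mathbb E\|\mu\boldsymbol w^*-\boldsymbol\psi\|^2\le\kappa\bar r^2/N. \tag{23}
$$

By Chebyshev's inequality, $\mu\|\boldsymbol w^*\|\le\Delta$ except with probability $O(1/N)$. On that event Assumption 1 holds. The squared error is always bounded by a constant, so the Bayes error is at most $\mathcal E_{\rm cd}+O(1/N)$.

To bound $I$, we split the receiver noise as in [15]. For each $i\in\mathcal S^t$, reveal

$$
\boldsymbol y_i^t=\sqrt{s_i^t}\,\boldsymbol x_i^t+\boldsymbol z_i^t,\qquad\boldsymbol z_i^t\sim\mathcal N(\boldsymbol 0,\mathbf I_n/(kD)),
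$$

with independent noises. Their sum, with additional Gaussian noise from the seed if $|\mathcal S^t|<k$, reproduces (1). Let $\mathcal T$ contain these signals, the reports, the seed, and all channel states.

Condition on $\boldsymbol\theta$, the seed, and the channels. Reveal the reports and signals one device at a time, in round order, using a null signal for an unscheduled device. Each item depends only on earlier items, its sender's sample, and fresh noise. The posterior of $(\boldsymbol\xi_i)_i$ thus remains a product, and each item changes only its sender's factor. This is the standard product property of interactive protocols; see, e.g., [21].

The posterior means for different devices are therefore martingales that start at zero and move at disjoint steps. Their terminal values $\boldsymbol M_i=\mathbb E[\boldsymbol\xi_i\mid\boldsymbol\theta,\mathcal T]$ are orthogonal in $L^2$, so

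$$
I=\sum_iq_i^2\,\mathbb E\|\boldsymbol M_i\|^2.
$$

Fix $i$, and let $\boldsymbol v$ be the direction of $\boldsymbol M_i$. Condition further on $\|\boldsymbol\xi_i\|$ and on the other devices' samples and noises. There are at most $2^{(B+1)T}$ possibilities for device $i$'s reports and the set of rounds in which it is scheduled.

For each possibility, run the protocol with those reports forced. If its scheduling of $i$ departs from the given set, send zero in the remaining rounds and output zero. This defines a code as in Lemma 3, with SNR $ks_i^t$ in the given rounds and zero in the others. The true run coincides with one of these runs. A union bound shows that, with probability tending to one as $D\to\infty$,

$$
\frac{\langle\boldsymbol v,\boldsymbol\xi_i\rangle^2}{\|\boldsymbol\xi_i\|^2}\le1-\prod_{t:\,i\in\mathcal S^t}\frac1{1+ks_i^t}+\epsilon\le\sum_{t:\,i\in\mathcal S^t}\frac{ks_i^t}{1+ks_i^t}+\epsilon. \tag{24}
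$$

Now $\mathbb E\|\boldsymbol M_i\|^2\le\mathbb E\langle\boldsymbol v,\boldsymbol\xi_i\rangle^2$, $\|\boldsymbol\xi_i\|^2\to1$ in $L^1$, and $\epsilon$ is arbitrary. Thus (22) and (24) give $\limsup_{D\to\infty}I\le T\Upsilon$.

Combine this with (16) and (23), using the triangle inequality in $L^2$. Since $T\to\infty$, $T/N\to0$, and $\Upsilon\to1$,

$$
\liminf_{D\to\infty}\mu^2T\mathcal E_{\rm cd}\ge\frac{(Q-\Delta q_{\max})_+^2}{(1+\eta)^2}-o(1)\qquad(N\to\infty).
$$

Let $\Delta\to0$. ∎

## Appendix E: Proofs of the Corollaries

*Corollary 1.* For a convex $L$-smooth function on $\mathcal W$, $M$ steps of averaged projected stochastic gradient descent with variance $v$ give excess loss at most $R\sqrt{v/M}+LR^2/(2M)$ [22, Theorem 6.3]. Lemma 1 does not use strong convexity, so it gives the upper bound.

For the lower bound, use the streaming instances of Appendix C with

$$
V=V^*(\nu^-),\qquad\delta=\pi/\sqrt{TV},\qquad\mu=V\delta/R.
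$$

For large $T$ we have $\delta\le\eta/(2\Lambda)$ and $\mu\le L$. Also $\|\boldsymbol w^*\|\le\Gamma\delta/\mu=R$, so the condition $\Delta\le\mu R$ is not needed. The excess loss equals $\frac\mu2\|\hat{\boldsymbol w}-\boldsymbol w^*\|^2$. By (16) and (17), its mean is at least

$$
\frac{(1-o(1))V}{4(1+\eta)^2\mu T}=\frac{(1-o(1))R}{4\pi(1+\eta)^2}\sqrt{\frac VT}.
$$

Let $\Delta\to0$. ∎

*Corollary 2.* In Appendix C, take $\lambda_i(r)=q_ir/\sqrt{\mathbb Er_i^2}$, with moments under $\nu_i^-$. Then $\Gamma=\sum_i\rho_iq_i\sqrt{\mathbb Er_i^2}$. The pair $(\mathcal S^t,\boldsymbol s^t)$ is independent of the current levels. Hence the first inequality in (17), together with (21) and (22), gives $I\le T(\Upsilon+o(1))$. Apply (16) and let $\Delta\to0$. ∎

*Corollary 3.* For $s\ge0$,

$$
1-e^{-s}\le1.3\,\frac s{1+s}. \tag{25}
$$

Indeed, $(1+s)e^{-s}+0.3s-1$ vanishes at zero and has derivative $0.3-se^{-s}$. Its only positive local minimizer is a point $s_0>1.77$, where its value is $0.3(s_0+1/s_0)-0.7>0$.

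For $n>D$, Appendix C gives the streaming lower bound with SNRs $e^{s_i}-1$. Take a feasible pair $(\boldsymbol a,c)$ for those SNRs with $\boldsymbol a\ne\boldsymbol 0$. Let $j$ maximize $a_j^2/s_j$ over its support, and put $c'^2=a_j^2/s_j$. Then $(\boldsymbol a,c')\in\mathcal A(\boldsymbol s)$, and (25) gives

$$
a_j^2+c'^2\le\frac{1.3\,a_j^2}{1-e^{-s_j}}\le1.3\,(a_j^2+c^2).
$$

So the value of (P1) for the larger SNRs is at least $V^*/1.3$.

In the cross-device setting, Lemma 3 replaces each summand in (24) by at most $1-e^{-ks_i^t}$. By (25), the bound on $I$ grows by a factor of at most $1.3$. ∎

## References

[1] Y. Sun, Z. Lin, Y. Mao, S. Jin, and J. Zhang, "Channel and gradient-importance aware device scheduling for over-the-air federated learning," arXiv:2305.16854, 2023.

[2] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

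[3] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, 2007.

[4] G. Zhu, Y. Wang, and K. Huang, "Broadband analog aggregation for low-latency federated edge learning," *IEEE Trans. Wireless Commun.*, 2020.

[5] J. Ren, Y. He, D. Wen, G. Yu, K. Huang, and D. Guo, "Scheduling for cellular federated edge learning with importance and channel awareness," arXiv:2004.00490, 2020.

[6] W. Chen, S. Horváth, and P. Richtárik, "Optimal client sampling for federated learning," arXiv:2010.13723, 2020.

[7] X. Cao, G. Zhu, J. Xu, and K. Huang, "Optimized power control for over-the-air computation in fading channels," arXiv:1906.06858, 2019.

[8] W. Liu, X. Zang, Y. Li, and B. Vucetic, "Over-the-air computation systems: Optimization, analysis and scaling laws," arXiv:1909.00329, 2019.

[9] H. Wen, N. Michelusi, O. Simeone, Y. Yang, and H. Xing, "Non-coherent over-the-air federated learning: Protocol, convergence, and device scheduling," arXiv:2609.08312, 2026.

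[10] M. Xiang, N. Michelusi, Y. C. Eldar, and L. Su, "Over-the-air federated learning in heterogeneous mobile wireless networks," arXiv:2609.32832, 2026.

[11] M. Gastpar, "Uncoded transmission is exactly optimal for a simple Gaussian 'sensor' network," *IEEE Trans. Inf. Theory*, 2008.

[12] C. Tian, J. Chen, S. Diggavi, and S. Shamai, "Matched multiuser Gaussian source-channel communications via uncoded schemes," arXiv:1502.05428, 2015.

[13] C.-Z. Lee, L. P. Barnes, and A. Özgür, "Over-the-air statistical estimation," arXiv:2103.04014, 2021.

[14] S. K. Jha, P. Mayekar, and H. Tyagi, "Fundamental limits of over-the-air optimization: Are analog schemes optimal?" arXiv:2109.05222, 2021.

[15] S. K. Jha, "Fundamental limits of distributed optimization over multiple access channel," arXiv:2310.03371, 2023.

[16] J. M. Robins, A. Rotnitzky, and L. P. Zhao, "Estimation of regression coefficients when some regressors are not always observed," *J. Amer. Statist. Assoc.*, 1994.

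[17] J. N. K. Rao, H. O. Hartley, and W. G. Cochran, "On a simple procedure of unequal probability sampling without replacement," *J. Roy. Statist. Soc. B*, 1962.

[18] R. Knopp and P. A. Humblet, "Information capacity and power control in single-cell multiuser communications," in *Proc. IEEE ICC*, 1995.

[19] R. T. Rockafellar and R. J.-B. Wets, "On the interchange of subdifferentiation and conditional expectation for convex functionals," *Stochastics*, 1982.

[20] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

[21] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," in *Proc. ACM STOC*, 2016.

[22] S. Bubeck, "Convex optimization: Algorithms and complexity," *Found. Trends Mach. Learn.*, 2015.
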